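# Opacity spectra of labeled finite-state automata

Claude

*Autonomous unpublished manuscript*

### The orders at which one system can be opaque

**Abstract.** The high-order observer of Zhang, Han, Giua and Seatzu verifies a property of nested state estimates one order at a time. In this paper, we let finitely many agents infer one another's estimates along a periodic schedule in which no agent follows itself, and ask at which orders a single system is opaque. Order-$n$ opacity means that the $n$th agent is never sure that the preceding agent has uniquely determined the object it estimates. We call the set of these orders the *opacity spectrum*.

For every such schedule, we determine the spectra that occur as the automaton and the labeling functions vary. A set of integers $n\ge2$ is a spectrum if and only if it meets two conditions. First, if it contains $n-1$ and the five positions $n-4,\dots,n$ of the schedule involve only two agents, then it contains $n$. Second, membership of $n$ is decidable in time bounded by a tower of twos of height $n+O(1)$. For two alternating agents, opacity at orders 2, 3 and 4 therefore implies opacity at all orders. For every periodic schedule with at least three agents, opacity at all orders is undecidable. Opacity at some order is undecidable already for two agents.

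## 1 Introduction

In this paper, we study a finite-state automaton (FSA) $G$ that is known to several agents, each of whom sees its events through a labeling function. Following Zhang, Han, Giua and Seatzu [1], the agents are arranged in a sequence $\sigma_1,\sigma_2,\dots$, possibly with repetitions. Agent $\sigma_1$ estimates the state of $G$, agent $\sigma_2$ estimates the estimate of $\sigma_1$, and so on.

For example, let a user and an intruder alternate. Order-2 opacity [1, 2] says that the intruder is never sure that the user knows what the state is. One order higher, the same requirement says that the user is never sure that the intruder knows what the user's estimate is. There is such a requirement at every order, and each needs a new observer. Do finitely many orders settle the others? More generally, *which sets of integers are the sets of orders at which some system is opaque?*

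We answer this question for every periodic sequence of agents in which consecutive agents differ (Theorem 3.1). The only constraints are one local implication and the time bound supplied by the high-order observer. The two resulting decision problems behave as follows.

| Periodic schedule | Opaque at every order? | Opaque at some order? |
|---|---|---|
| two agents | decidable; orders 2, 3, 4 suffice | undecidable |
| three or more agents | undecidable | undecidable |

High-order opacity was introduced at order 2 by Cui, Yin, Li and Giua [2]. It was extended to other epistemic properties of two observers in [3], and to past states in [4]. The framework of [1] allows any fixed order. In temporal epistemic logic with perfect recall, Bozzelli, Maubert and Murano [5] determined the complexity of model checking at each fixed alternation depth. For asynchronous perfect recall, van der Meyden [6] showed that common knowledge is undecidable. These results do not describe how opacity at different orders is related in one system.

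The closest questions come from epistemic logic. Parikh and Krasucki [7] characterized the sets of agent sequences along which a fact can be known. Hart, Heifetz and Samet [8] showed that the iterated "knowing whether" statements of two alternating agents are logically independent. Both results concern truth at one world. Opacity concerns all traces and entire estimates, and for two agents we find a collapse instead of independence. The word *spectrum*, and the idea of characterizing spectra by a complexity class, come from finite model theory [9].

We proceed in three steps. The first (Section 3) formulates the characterization and proves that its conditions are necessary. The second (Section 4) treats two agents. The third (Section 5) treats three or more agents, by constructing one automaton whose successive estimates carry out a computation that gains an exponential at every order.

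## 2 Preliminaries

**Notation.** We write $[i,j]$ for the set of integers from $i$ to $j$, and $\mathbb Z_K$ for the integers modulo $K$. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$. A set $S$ of positive integers is *tower-decidable* if, for some constant $c$, a deterministic Turing machine decides whether $n\in S$ within $\operatorname{tow}(n+c)$ steps.

A relation on words is *synchronous* if its tuples, written on parallel tracks and padded on the right, form a regular language. Synchronous relations are effectively closed under Boolean operations, Cartesian products and projections.

**Definition 1.** Let $G=(Q,E,\delta,Q_0)$ be an FSA with $Q_0\ne\emptyset$, and let $L(G)$ be its prefix-closed set of traces. A *system* over a finite set $\mathcal A$ of agents consists of $G$ and a labeling function $\ell_a:E\to\Sigma_a\cup\{\epsilon\}$ for each $a\in\mathcal A$, extended to words. The system is *simple* if $G$ is deterministic and every $\ell_a$ is a projection, that is, $\ell_a(e)\in\{e,\epsilon\}$ for all $e$.

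**Definition 2.** A *schedule* is an infinite sequence $\sigma=\sigma_1\sigma_2\cdots$ of agents with $\sigma_k\ne\sigma_{k+1}$ for all $k$. We take $\mathcal A$ to be the set of agents occurring in it. The schedule is *periodic* if $\sigma_{k+p}=\sigma_k$ for some $p\ge1$ and all $k$.

**Definition 3** ([1]). For $\alpha\in\ell_{\sigma_1}(L(G))$, the *order-1 estimate* $\mathcal M_1(\alpha)$ is the set of states reachable by traces $s$ with $\ell_{\sigma_1}(s)=\alpha$. For $\alpha\in\ell_{\sigma_{k+1}}(L(G))$, the *order-$(k+1)$ estimate* is
$$
\mathcal M_{k+1}(\alpha)=\{\mathcal M_k(\ell_{\sigma_k}(s))\mid s\in L(G),\ \ell_{\sigma_{k+1}}(s)=\alpha\}.
$$

This is the recursion computed by the observers of [1].

**Fact 1** ([1]). The order-$n$ observer is a deterministic automaton whose state after reading $\alpha$ determines $\mathcal M_n(\alpha)$. The order-1 observer is the powerset construction on $G$ under $\ell_{\sigma_1}$. The order-$(k+1)$ observer is the powerset construction, under $\ell_{\sigma_{k+1}}$, on the product of $G$ with the order-$k$ observer.

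## 3 Opacity spectra

### 3.1 The general framework

**Definition 4.** For $n\ge2$, a system is *order-$n$ opaque* with respect to $\sigma$ if every order-$n$ estimate has an element of cardinality at least 2. Its *spectrum* is the set of all such $n$.

For $n=2$, this is condition (B) in the appendix of [1]. We apply the same predicate at every order.

**Remark 1.** The property called order-3 current-state opacity in [1] is different. It requires every element of every order-3 estimate to satisfy the order-2 predicate. Those elements are exactly the order-2 estimates, so that property is equivalent to order-2 opacity.

**Theorem 3.1.** *Let $\sigma$ be a periodic schedule. A set $S\subset\{2,3,\dots\}$ is the spectrum of some system with respect to $\sigma$ if and only if the following hold.*

- **(S1)** *If $n\ge5$, only two agents occur in $\sigma_{n-4},\dots,\sigma_n$, and $n-1\in S$, then $n\in S$.*
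- **(S2)** *$S$ is tower-decidable.*

*Every such $S$ is the spectrum of a simple system.*

Necessity is proved in Section 3.3, and sufficiency in Sections 4 and 5.

### 3.2 Frames

Estimates of higher order depend only on the order-1 estimates and on which observations can occur together. We isolate this information.

**Definition 5.** A *frame* consists of disjoint nonempty sets $V_a$ of *vertices owned by* $a\in\mathcal A$, a set $\Omega\subset\prod_aV_a$ of *worlds* in which every vertex occurs, and a *coloring* $f_1$ of $V_{\sigma_1}$. Vertices with different owners are *neighbors* if they occur in a common world. The *value* of $v\in V_{\sigma_{k+1}}$ at order $k+1$ is
$$
f_{k+1}(v)=\{f_k(u)\mid u\in V_{\sigma_k}\text{ is a neighbor of }v\}.
$$
For $n\ge3$, a *leak of order $n$* is a vertex $v\in V_{\sigma_n}$ such that all elements of $f_n(v)$ are singletons.

A frame is *regular* if its vertices are words, $\Omega$ is synchronous, and $f_1$ takes finitely many values, each on a regular set.

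Every system gives a frame. Its vertices are the agents' observations, its worlds are the tuples $(\ell_a(s))_a$ for $s\in L(G)$, and $f_1=\mathcal M_1$. Then $f_k=\mathcal M_k$, so for $n\ge3$ the system is order-$n$ opaque exactly when there is no leak of order $n$.

In the converse direction, we must prevent the prefixes of the intended traces from creating leaks.

**Lemma 3.2.** *From a regular frame one can construct two simple systems, exactly one of which is order-2 opaque. For every $n\ge3$, each of them is order-$n$ opaque if and only if the frame has no leak of order $n$.*

*Proof.* Let $\Gamma$ be the alphabet of the frame, take two new letters $\mathsf0,\mathsf1$, and order the agents. The events are an end marker $\#$ and the pairs $(\gamma,a)$ with $\gamma\in\Gamma\cup\{\mathsf0,\mathsf1\}$ and $a\in\mathcal A$. Agent $a$ observes $\#$ and the events $(\gamma,a)$.

A *header* is a word $(i,a_1)\cdots(i,a_r)$ with $r\ge0$, $i\in\{\mathsf0,\mathsf1\}$ and $a_1<\dots<a_r$. A *body* is any word over $\Gamma\times\mathcal A$. For a world $\omega$, let $\langle\omega\rangle$ be the body listing the first letters of its components, then their second letters, and so on, each tagged with its owner.

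The traces are the *open* words $hw$, where $h$ is a header and $w$ a body, and the *closed* words $\langle\omega\rangle\#$. This language is regular and prefix-closed. We generate it by a deterministic FSA whose state after $hw$ records $h$, and whose state after $\langle\omega\rangle\#$ is the color $f_1(\omega_{\sigma_1})$.

Every agent distinguishes open traces from closed ones. The closed traces give a copy of the frame, with each color $z$ replaced by $\{z\}$. They therefore have the same leaks as the frame, and they violate order-2 opacity.

Give an open observation the *tag* $\mathsf0$ or $\mathsf1$ if it contains that header letter, and the tag $*$ otherwise. Headers can be changed independently of bodies. Hence the neighbors of an open observation that are owned by any other given agent carry exactly the tags
$$
\{\mathsf0,*\},\qquad\{\mathsf1,*\},\qquad\text{or}\qquad\{\mathsf0,\mathsf1,*\},
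$$
according as its own tag is $\mathsf0$, $\mathsf1$ or $*$.

Since states record headers, the order-1 estimate of an open observation determines its tag and has at least two elements. The three displayed sets are distinct and have at least two elements, so by induction the same holds at every order. Thus open observations never violate opacity.

For the second system, add an event observed by nobody, leading from each color state $z$ to a new state $z'$. This replaces $\{z\}$ by $\{z,z'\}$, which gives order-2 opacity and changes no leak of order $n\ge3$. ∎

### 3.3 Necessity of the two conditions

The next lemma shows that, while two agents alternate, an estimate can be recovered from the estimate two orders higher. The identity behind it is a variant of the familiar law $\Diamond\Box\Diamond=\Diamond$ for symmetric relations.

**Lemma 3.3.** *Suppose that only agents $a,b$ occur in $\sigma_j,\dots,\sigma_n$. In a frame, let $N^r(v)$ be the set of endpoints of walks of length $r$ from $v$ in the bipartite graph on $V_a\cup V_b$. Let $v\in V_{\sigma_n}$.*

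1. *If $n\ge j+2$, then $v$ is a leak of order $n$ if and only if $f_{n-2}$ is constant on $N^2(v)$.*
2. *If $n\ge j+3$, then $v$ is a leak of order $n$ if and only if $f_{j+1}$ is constant on $N^{n-j-1}(v)$.*

*Proof.* The vertex $v$ is a leak exactly when $f_{n-2}$ is constant on each set $N^1(u)$ with $u\in N^1(v)$. All these sets contain $v$, which proves part 1.

For $j+1\le k\le n-2$ and $u\in V_{\sigma_k}$, we have
$$
f_k(u)=\bigcup_{Y\in f_{k+2}(u)}\ \bigcap_{X\in Y}X. \tag{1}
$$
Indeed, let $Y=f_{k+1}(w)$ with $w\in N^1(u)$. Every element of $Y$ contains $f_{k-1}(w)$, and one element of $Y$ is $f_k(u)$. Hence $f_{k-1}(w)\in\bigcap Y\subset f_k(u)$. Taking the union over $w$ proves (1).

Now let $j+1\le k\le n-3$ and $r=n-k-1\ge2$. We claim that $f_{k+1}$ is constant on $N^r(v)$ if and only if $f_k$ is constant on $N^{r+1}(v)$.

The "if" direction is immediate. Conversely, suppose that $f_{k+1}=Y$ on $N^r(v)$, and choose $w\in N^{r-2}(v)\subset N^r(v)$. Every $u\in N^1(w)$ has $f_{k+2}(u)=\{Y\}$, so $f_k(u)=\bigcap Y$ by (1). Therefore $Y=f_{k+1}(w)$ is a singleton. All values of $f_k$ on $N^{r+1}(v)$ belong to $Y$, which proves the claim.

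Part 2 follows from part 1 by applying the claim for $k=n-3,\dots,j+1$. ∎

*Proof of necessity in Theorem 3.1.* Suppose that only two agents occur in $\sigma_{n-4},\dots,\sigma_n$, and let $v$ be a leak of order $n$. By Lemma 3.3(2), $f_{n-3}$ is constant on $N^3(v)$. It is then constant on $N^2(u)$ for every $u\in N^1(v)$. By Lemma 3.3(1), $u$ is a leak of order $n-1$. This proves (S1).

Let $g_k$ be the number of states of the order-$k$ observer, and put $g_0=1$. By Fact 1, $g_{k+1}\le2^{|Q|g_k}$, so $2|Q|g_{k+1}\le2^{2|Q|g_k}$. Thus $g_n\le\operatorname{tow}(n+c)$ whenever $2|Q|\le\operatorname{tow}(c)$. Constructing the first $n$ observers, numbering the distinct estimates order by order, and testing Definition 4 take time polynomial in this bound. Increasing $c$ proves (S2). ∎

## 4 Spectra for two agents

### 4.1 Opacity at all orders

**Theorem 4.1.** *For two alternating agents, a system is opaque at every order $n\ge2$ if and only if it is opaque at orders 2, 3 and 4. In particular, this property is decidable.*

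*Proof.* Condition (S1) applies to every $n\ge5$. The three remaining orders are verified by their observers. ∎

**Example 4.2.** Consider $0\xrightarrow{e}1\xrightarrow{e'}2$ with initial state 0. The first agent observes only $e$, so its estimates are $\{0\}$ and $\{1,2\}$.

- If the second agent observes only $e'$, its estimates are $\{\{0\},\{1,2\}\}$ and $\{\{1,2\}\}$. The system is order-2 opaque, and Lemma 3.3(1) excludes leaks of orders 3 and 4. It is therefore opaque at all orders.
- If the second agent observes nothing, $f_2$ is constant, and the spectrum is $\{2,3\}$.
- If the second agent observes $e'$, a third observes nothing, and the three take turns cyclically, the spectrum is $\{2,3,4\}$. So Theorem 4.1 fails for three agents.

### 4.2 Realizing the spectra

The following finite graph will also be used in Section 5. A *ring* of size $K$ has two sides, each a copy of $\mathbb Z_K\times\{0,1\}$. For all bits $\beta,\gamma$, vertex $(w,\beta)$ of the first side is adjacent to $(w,\gamma)$ and $(w+1,\gamma)$ of the second.

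For $m\ge2$ and $d\in\{1,2\}$ such that $m+d$ divides $K$, put
$$
D(m,d)=\{w\in\mathbb Z_K\mid w\bmod(m+d)<m-1\}.
$$

**Lemma 4.3.** *Suppose that only two agents occur in $\sigma_j,\dots,\sigma_n$, and that a ring is a connected component of their bipartite graph. Suppose that $f_j$ partitions the side owned by $\sigma_j$ into the two cells $D(m,d)\times\{0\}$ and its complement.*

1. *For $n=j+2$, the ring contains a leak of order $n$ if and only if $d=2$.*
2. *For $n\ge j+3$, it contains a leak of order $n$ if and only if $n\le j+m$.*

*Proof.* Call a vertex of the other side *black* if it has a neighbor in $D(m,d)\times\{0\}$, and *white* otherwise. Every vertex has a neighbor with bit 1. Thus $f_{j+1}$ takes one two-element value on black vertices and one singleton value on white vertices. Around the ring, $m$ black positions alternate with $d$ white positions.

A leak of order $j+2$ exists exactly when two consecutive positions are white. For $n\ge j+3$, the sets $N^{n-j-1}(v)$ are the sets of vertices at $n-j\ge3$ cyclically consecutive positions. One of these sets has a single color exactly when $n-j\le m$. Apply Lemma 3.3(2). ∎

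*Proof of sufficiency in Theorem 3.1 for two agents.* Put $d=2$ if $3\notin S$, and $d=1$ otherwise. By (S1), the set $\{n\in S\mid n\ge4\}$ is either empty or equal to $\{n\mid n\ge m+2\}$ for some $m\ge2$.

In the second case, take as worlds the edges of a ring of size $m+d$, colored as in Lemma 4.3 with $j=1$.

In the first case, take this ring with $m=2$. Add a component consisting of two differently colored $\sigma_1$-vertices and one common neighbor. By Lemma 3.3, this component has leaks of all orders $n\ge4$ and none of order 3.

Finite frames are regular, so Lemma 3.2 supplies a simple system, with either outcome at order 2. ∎

In particular, none of the three orders in Theorem 4.1 can be omitted.

### 4.3 Opacity at some order

We use the following theorem of Kari and Ollinger [10]. It is undecidable whether a given reversible deterministic one-tape Turing machine is *mortal*, meaning that it halts from every configuration, with arbitrary state and arbitrary contents of its two-way infinite tape. By compactness, the running times of a mortal machine are uniformly bounded.

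**Theorem 4.4.** *For two alternating agents, it is undecidable whether a simple system is opaque at some order $n\ge2$.*

*Proof.* Given a reversible machine, let $C$ be its set of configurations on finite tapes. Let $x^+$ be the successor of $x\in C$. If the machine halts at $x$ or would leave the tape, let $x^+$ instead be a new *terminal* copy of $x$. The map $x\mapsto x^+$ is injective and synchronous.

Let $V_{\sigma_1}$ consist of $C$, colored 0, and the terminal vertices, colored 1. Let $V_{\sigma_2}$ consist of a copy $\bar x$ of each of these vertices. The worlds are all pairs $(x,\bar x)$, together with the pairs $(x^+,\bar x)$ for $x\in C$. Apply Lemma 3.2, choosing the system that is not order-2 opaque.

If the machine is mortal, the components of the frame are paths of bounded length. Each ends in $\bar x,x^+,\overline{x^+}$ with $x^+$ terminal, and $f_2(\bar x)=\{0,1\}\ne\{1\}=f_2(\overline{x^+})$. By Lemma 3.3(2), there are no leaks of sufficiently large order.

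Otherwise there are arbitrarily long runs on finite tapes. By injectivity, the middle of such a run has an arbitrarily large neighborhood containing no terminal vertex. This gives leaks of every order $n\ge3$.

The spectrum is therefore nonempty exactly when the machine is mortal. ∎

## 5 Spectra for three or more agents

We first describe a computation on a directed graph. We then embed it in a frame, where adjacency is symmetric, and show that information traveling backwards does not disturb it.

### 5.1 A computation that gains one exponential per step

The next lemma uses Stockmeyer's yardstick technique [11], in which the length of one counting computation measures the rows of the next. Here a single fixed relation performs all the stages.

**Lemma 5.1.** *Let $(S_o)_{o\in O}$ be finitely many tower-decidable sets. There are a regular set $Z\supset O$, a synchronous relation $\to$ on $Z$, and a regular set $X_1\subset Z$ such that the sets*
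$$
X_{k+1}=\{y\in Z\mid\text{there is no }x\in X_k\text{ with }x\to y\} \tag{2}
$$
*satisfy the following for all $k\ge1$.*

1. *For each $o\in O$, we have $o\in X_k$ if and only if $k\in S_o$.*
2. *$X_k\ne\emptyset$, and a fixed vertex $\bot\notin X_k$ satisfies $\bot\to y$ for every $y\in Z$.*

*The construction is effective from the deciding machines and their constant $c$.*

*Proof.* A *row system* consists of an alphabet $\Delta$, regular sets $I,F\subset\Delta^+$, and a length-preserving synchronous relation $\vdash$. A *computation of width $w$* is a sequence $r_0\vdash\dots\vdash r_t$ of words of length $w$, with $t\ge1$, $r_0\in I$ and $r_t\in F$.

A *table* is a two-track word divided into one or more nonempty segments, whose first letters are marked. In each segment, the upper word $r$ and lower word $r'$ must satisfy $r\vdash r'$. The first upper word must lie in $I$, and the last lower word in $F$. The tables form a regular language.

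A table has a *$w$-defect at position $i$* if either of the following holds:

- a segment of length other than $w$ starts at $i$;
- position $i+w$ exists, and its upper symbol differs from the lower symbol at $i$.

The tables without $w$-defects correspond exactly to the computations of width $w$.

The *counter* is the row system that increments a binary number from $0\cdots0$ to $1\cdots1$. It has exactly one table without $w$-defects, of length $w(2^w-1)$. Put
$$
w_0=\operatorname{tow}(c+2),\qquad w_{k+1}=w_k(2^{w_k}-1).
$$
Then $w_k\ge\operatorname{tow}(k+c+2)$.

For each $o$, consider a linear bounded automaton that, on a blank tape of length $w$, looks for $k\ge1$ with $w=w_k$. It accepts exactly when it finds one and $k+2\notin S_o$. The bound on $w_k$ gives it enough space. Its configurations form a row system $R_o$, which has a computation of width $w_k$ if and only if $k+2\notin S_o$. We use disjoint alphabets for the different row systems.

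Let $Z$ consist of the padded counter tables $\square^ix$ with $i\ge0$, the tables of all $R_o$, two vertices $o,o'$ for each $o\in O$, and two vertices $\top,\bot$. In padded tables, positions are counted including the blanks, and blank positions have no defects. The arcs are:

- $\square^{i-1}x\to z$, whenever $x$ is a counter table and the table or padded table $z$ has an $|x|$-defect at position $i$;
- $z\to o$, for every table $z$ of $R_o$;
- $\top\to o'$, $o'\to o$ and $\top\to\bot$;
- $\bot\to y$, for every $y\in Z$.

The first relation is synchronous because the beginning and end of $x$ mark the positions to be compared.

Let $X_1$ consist of $\top$, all paddings of the counter table without $w_0$-defects, the vertices $o$ with $1\in S_o$, and the vertices $o'$ with $2\notin S_o$.

By (2), $\top\in X_k$ and $\bot\notin X_k$ for all $k$, and $o'\notin X_k$ for $k\ge2$. This proves part 2, and part 1 holds for $k=1,2$ by the choice of $X_1$.

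Suppose that the padded counter tables in $X_k$ are exactly the paddings of one table of length $w_k$, as is true for $k=1$. Then a table or padded table belongs to $X_{k+1}$ exactly when it has no $w_k$-defect. This proves the supposition for $k+1$. It also shows that $o\in X_{k+2}$ exactly when $R_o$ has no computation of width $w_k$, that is, when $k+2\in S_o$. ∎

### 5.2 Construction of the frame

Fix a periodic schedule $\sigma$ with at least three agents, and a set $S$ satisfying (S1) and (S2). Extend $\sigma$ periodically to all integers.

Call $j$ a *turn* if $\sigma_{j-1}\ne\sigma_{j+1}$. Turns exist because there are at least three agents. Let $p$ be twice a period, so that consecutive turns are less than $p$ apart.

Call $j$ a *start* if $j=1$ or $j\ge2$ is a turn, and let $j^+$ be the least turn greater than $j$. Only two agents occur on $[j,j^+]$. The intervals $[j+2,j^++1]$, taken over all starts, partition the orders $n\ge3$.

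By (S1), the elements of $[j+3,j^+]$ missing from $S$ form an interval $[j+3,j+m_j]$ with $2\le m_j<p$. We take $m_j=2$ if none is missing. Put $d_j=2$ if $j+2\notin S$, and $d_j=1$ otherwise. Let $K=(p+1)!$, which is divisible by every $m_j+d_j$.

The numbers $m_j,d_j$ can be computed from $j$ and $S\cap[j,j+p]$. By (S2), we may apply Lemma 5.1 with $O=\mathbb Z_K\cup\{o\}$ to obtain
$$
X_j\cap\mathbb Z_K=D(m_j,d_j)\ \text{ for every start }j,
\qquad o\in X_k\iff k+2\in S. \tag{3}
$$

**Sorts.** The vertices of the frame are divided into finitely many disjoint *sorts*, each with one owner. We begin with the following sorts.

- For $i\in\mathbb Z_p$, the *layer* $P_i$ is a copy of $Z\times\{0,1\}$, owned by $\sigma_i$.
- For distinct agents $a,b$, the sort $U_{ab}$ is a copy of $\mathbb Z_K\times\{0,1\}$, owned by $a$. The sorts $U_{ab}$ and $U_{ba}$ are the two sides of a ring.
- For each triple $t=a_1a_2a_3$ of distinct agents, the sort $T_t$ is a copy of $\{o\}\times\{0,1\}$, owned by $a_1$. There are also singleton sorts $\{u_t\}$ and $\{v_t\}$, owned by $a_2$ and $a_3$, respectively.

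The layers will compute (2). The rings will produce leaks where two agents alternate, and the vertices $v_t$ will produce leaks just after turns.

**Links.** We introduce *links*, each from a *source* sort to a *target* sort:
$$
P_i\Rightarrow P_{i+1}\ \text{ for all }i,\qquad
P_{j-1}\Rightarrow U_{\sigma_j\sigma_{j+1}}
\ \text{ and }\
P_{j-2}\Rightarrow T_{\sigma_{j-1}\sigma_j\sigma_{j+1}}\ \text{ for turns }j.
$$
Note that every target of $P_i$ is owned by $\sigma_{i+1}$, and that no source of $U_{ab}$ is owned by $b$.

A link *joins* a source vertex $(x,\beta)$ to a target vertex $(y,\gamma)$ if
$$
x\to y\quad\text{or}\quad\gamma=1. \tag{4}
$$
By Lemma 5.1(2), every vertex at either end of a link is joined to some vertex at the other end. The duplicates $(y,1)$ will mask information traveling backwards. Their role is similar in spirit to Defender's forcing in bisimulation games [12].

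**Worlds.** Consider the following finitely many *families* of tuples. Within each tuple, the owners are distinct.

1. For each link whose target is a layer or some $T_t$, take the joined pairs.
2. For each ring, take its edges.
3. For each link $P_i\Rightarrow U_{ab}$, take the triples $(x,y,z)\in P_i\times U_{ab}\times U_{ba}$ in which $x$ is joined to $y$ and $yz$ is a ring edge.
4. For each $t$, take the three families $T_t$, $T_t\times\{u_t\}$ and $T_t\times\{u_t\}\times\{v_t\}$.
5. For each layer, take its vertices as tuples of length one.

Give each family two indices of its own, and let $J$ be the set of all indices. For each $i\in J\cup\{*\}$ and each agent $a$, add a *filler* vertex $(i,a)$, owned by $a$ and forming a sort by itself. There are two kinds of worlds:

- a tuple of a family, completed by the fillers $(i,a)$ for all missing agents $a$, where $i$ is one of that family's two indices;
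- a tuple of fillers whose indices all belong to $\{i,*\}$ for some $i\in J$.

Between two sorts with different owners, adjacency is then empty, complete, the joining relation of a link, or a ring. For fillers, this holds because every vertex of a sort used by a family occurs in that family. In the third kind of family, adjacency between $P_i$ and $U_{ba}$ is complete because $y$ can be chosen with bit 1.

**Colors.** The color of a $\sigma_1$-vertex records its sort. In $P_1$, in $U_{\sigma_1\sigma_2}$, and in $T_{\sigma_1\sigma_2\sigma_3}$ if 2 is a turn, it also records whether the vertex belongs to $X_1\times\{0\}$.

Writing the sort and the bit as the first letter of each vertex makes this a regular frame.

### 5.3 Values and leaks in the frame

**Lemma 5.2.** *At every order, vertices of different sorts have different values. Moreover, for $n\ge3$:*

1. *If $n-1$ is not a turn, every leak of order $n$ lies in the ring of agents $\sigma_{n-1},\sigma_n$.*
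2. *If $n-1$ is a turn, a leak of order $n$ exists if and only if $f_{n-2}$ is constant on $T_{\sigma_{n-2}\sigma_{n-1}\sigma_n}$.*

*Proof.* Call a vertex *exposed* to another agent if it has no filler neighbor owned by that agent. The complete list is as follows, where $t=a_1a_2a_3$.

| Vertex | Exposed to | Sort of its neighbors owned by that agent |
|---|---|---|
| in $U_{ab}$ | $b$ | $U_{ba}$ |
| $u_t$ | $a_1$ | $T_t$ |
| $v_t$ | $a_1$ | $T_t$ |
| $v_t$ | $a_2$ | $\{u_t\}$ |

In every other case there are at least two such filler neighbors.

Fix distinct agents $a,b$. We claim that the sorts of the $b$-neighbors of $v\in V_a$ determine the sort of $v$. If $(*,b)$ is a neighbor, then $v$ is a filler. Its filler neighbors in $V_b$ are $(i,b),(*,b)$ when $v=(i,a)$ with $i\in J$, and all fillers of $b$ when $v=(*,a)$. If $(*,b)$ is not a neighbor but another filler is, its index identifies a family, and that family has only one sort owned by $a$. The remaining cases are read from the table.

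Since $f_1$ records sorts, induction now shows that every $f_k$ determines sorts.

Consequently, a vertex with a singleton value at order $n-1$ must be exposed to $\sigma_{n-2}$. Fillers are never exposed, so a leak of order $n$ must itself be exposed to $\sigma_{n-1}$. Vertices of $T_t$ are never exposed either. The table thus leaves two candidates: a ring vertex when $\sigma_{n-2}=\sigma_n$, and $v_t$ when $t=\sigma_{n-2}\sigma_{n-1}\sigma_n$. In the second case,
$$
f_n(v_t)=\{f_{n-1}(u_t)\}=\bigl\{\{f_{n-2}(x)\mid x\in T_t\}\bigr\}.
$$
This proves both parts. ∎

A *step at time $k$* traverses a link, forwards or backwards, from a sort $\tau$ owned by $\sigma_k$ to a sort $\tau'$ owned by $\sigma_{k+1}$. It is *active* if the set
$$
\{f_k(u)\mid u\in\tau\text{ is a neighbor of }v\}
$$
is not the same for all $v\in\tau'$. For $k\ge2$, we have two observations.

**(a)** *An active step out of a layer at time $k$ requires an active step into it at time $k-1$.* Otherwise $f_k$ is constant on the layer, since its other adjacencies are empty or complete.

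**(b)** *An active backward step out of a sort at time $k$ requires an active forward step into it at time $k-1$.* The vertices $(y,0)$ and $(y,1)$ have the same neighbors outside the sources of their sort. Without an active forward step, they therefore have the same value. By (4), each source vertex is adjacent to every $(y,1)$, so it sees all values of the sort. The backward step is then not active.

**Lemma 5.3.** *Every active step at time $k\ge1$ is of one of three types:*

- **(I)** *a forward step out of $P_k$;*
- **(II)** *a step in either direction between $P_i$ and $P_{i+1}$, for an integer $i<k$ such that $[i+1,k]$ contains no turn;*
- **(III)** *a backward step out of some $T_t$, where $k+1$ is a turn.*

*Proof.* We use induction on $k$. At time 1, an active step must leave one of the specially colored sorts. A forward step out of $P_1$ has type (I). A backward one requires $\sigma_0=\sigma_2$, and has type (II). No step leaves $U_{\sigma_1\sigma_2}$, since none of its sources is owned by $\sigma_2$. A step out of $T_{\sigma_1\sigma_2\sigma_3}$ has type (III).

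Let $k\ge2$, and consider an active step out of a sort $\tau$.

*Case 1: $\tau$ is not a layer.* The step is backward. By (b) and the induction hypothesis, $\tau$ is a target of $P_{k-1}$. It cannot be $U_{\sigma_k\sigma_{k+1}}$, which has no source owned by $\sigma_{k+1}$. So $\tau$ is some $T_t$ and $k+1$ is a turn. This is type (III).

*Case 2: $\tau=P_i$ and $k$ is a turn.* By (b), a backward step would require $\sigma_{k-1}=\sigma_{i-1}=\sigma_{k+1}$, which is impossible. So the step is forward, and $\sigma_{i+1}=\sigma_{k+1}$.

By (a), an active step enters $P_i$ from a sort owned by $\sigma_{k-1}\ne\sigma_{i+1}$. That sort must be $P_{i-1}$, so $i$ is a turn. The entering step therefore cannot have type (II), and must have type (I). Hence $P_i=P_k$, and our step has type (I).

*Case 3: $\tau$ is a layer and $k$ is not a turn.* The entering step supplied by (a) has type (I) or (II). We may thus write $\tau=P_i$ with $i\le k$ and no turn in $[i+1,k]$. Two agents alternate on $[i,k+1]$, and $\sigma_i=\sigma_k$. Hence $k-i$ is even and $\sigma_{i+1}=\sigma_{k+1}$.

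A backward step requires $\sigma_{i-1}=\sigma_{i+1}$, so $i$ is not a turn and the step has type (II). A forward step has type (I) if $i=k$. If $i\le k-2$, neither $i+1$ nor $i+2$ is a turn. The only target of $P_i$ is then $P_{i+1}$, and the step has type (II). ∎

Say that a sort owned by $\sigma_k$ *displays $X_k$* if two of its vertices have the same $f_k$-value exactly when both or neither belong to $X_k\times\{0\}$.

**Lemma 5.4.** *For every $k\ge1$, the layer $P_k$ displays $X_k$. So does $U_{\sigma_k\sigma_{k+1}}$ if $k$ is a start, and so does $T_{\sigma_k\sigma_{k+1}\sigma_{k+2}}$ if $k+1$ is a turn.*

*Proof.* For $k=1$, this is the definition of the colors. Assume it for $k$. The sorts named for $k+1$ are exactly the targets of $P_k$. Let $\tau$ be one of them.

We first check that only $P_k$ can distinguish vertices of $\tau$ at order $k+1$.

- Steps of type (II) stay among $P_j,\dots,P_k$, where $j$ is the last turn at or before $k$. Since $k+1-j<p$, none enters $P_{k+1}$.
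- A step of type (III) into $P_{k+1}$ would come from a sort owned by $\sigma_{k+2}$. This would give $\sigma_k=\sigma_{k+2}$, although $k+1$ is a turn.
- Steps of these two types enter only layers.
- If $\tau$ is a side of a ring, the other side is owned by $\sigma_{k+2}\ne\sigma_k$, and contributes nothing at this order.

By Lemmas 5.2 and 5.3, two vertices of $\tau$ therefore have the same value exactly when they see the same values in $P_k$.

There are two values on $P_k$: one on the nonempty set $X_k\times\{0\}$, and one on its complement. Every vertex of $\tau$ sees the second, through $(\bot,0)$. By (4), a vertex $(y,\gamma)$ fails to see the first exactly when $\gamma=0$ and no $x\in X_k$ satisfies $x\to y$. By (2), this says that $(y,\gamma)\in X_{k+1}\times\{0\}$. ∎

*Proof of sufficiency in Theorem 3.1 for three or more agents.* Let $n\ge3$, and let $j$ be the start with $n\in[j+2,j^++1]$.

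If $n=j^++1$, then $n-1$ is a turn. By Lemmas 5.2 and 5.4, a leak of order $n$ exists exactly when $o\notin X_{n-2}$. By (3), this is equivalent to $n\notin S$.

If $n\le j^+$, all leaks of order $n$ lie in the ring of $\sigma_j,\sigma_{j+1}$. This ring is a component of the bipartite graph of those agents. By Lemma 5.4 and (3), it satisfies the hypotheses of Lemma 4.3 with $m=m_j$ and $d=d_j$. By the choice of these numbers, it contains a leak of order $n$ exactly when $n\notin S$.

Finally, apply Lemma 3.2, choosing between its two systems according to whether $2\in S$. The resulting simple system has spectrum $S$. ∎

### 5.4 Special cases

The construction is effective from a period of $\sigma$, a machine deciding $S$, and its constant $c$.

**Corollary 5.5.** *Fix a periodic schedule with at least three agents. For simple systems, both opacity at every order and opacity at some order are undecidable.*

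*Proof.* Given a Turing machine, let $H$ be the set of $n\ge2$ such that it halts on the empty input within $n$ steps. Put
$$
S=\{2,3,\dots\}\setminus\{n\in H\mid n-1\text{ is a turn}\}.
$$
Both sets are tower-decidable, with constants computable from the machine. The set $H$ satisfies (S1) because it is upward closed. The set $S$ satisfies (S1) because that condition never applies when $n-1$ is a turn.

The machine halts if and only if $H$ is nonempty, and also if and only if $S$ omits an order. Construct systems with these spectra. ∎

For the finite sequences of agents considered in [1], condition (S1) accounts for all logical relations between the orders.

**Corollary 5.6.** *Let $\sigma_1,\dots,\sigma_r$ be a finite sequence with $r\ge2$ and distinct consecutive agents. A set $S\subset[2,r]$ is the set of orders up to $r$ at which some system is opaque if and only if it satisfies (S1) for all $n\le r$.*

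*Proof.* Necessity was shown in Section 3.3. For sufficiency, append a new agent to the sequence and repeat it periodically. Apply Theorem 3.1 to $S\cup\{n\mid n>r\}$. ∎

## 6 Conclusion

For every periodic schedule, we characterized the sets of orders at which a labeled finite-state automaton can be opaque. When two agents alternate, three orders certify all the others. With a third agent, every pattern that respects (S1) and the observer's time bound occurs in a single deterministic automaton observed through projections.

The characterization lets the labeling functions vary with the automaton, and concerns the predicate of Definition 4. Spectra for labeling functions fixed in advance, and for other predicates such as the bygone-state opacity of [4], remain to be determined.
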